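# Thinking as Self-Distillation: Tight Bounds on the Serial Depth of Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) lets a Transformer turn generated tokens into serial computation. We determine the exchange rate when both attention and decoding use the softmax. Viewing CoT as repeated in-context distillation, we count the parallel rounds of forward passes needed to sample a chain of $T$ tokens exactly. Consider Transformers of constant depth and polylogarithmic norms whose heads can prefer one generated token to another by a factor of at most $\kappa$. With a large vocabulary, the optimal number of rounds is $\widetilde\Theta(\kappa^{2/3}T^{1/3})$. With a fixed vocabulary of $V$ tokens, it is $\kappa(\log T)^{V\pm O(1)}$. The upper bounds hold for every model and prompt in the class, and one-layer models attain the lower bounds. Under diffuse attention, a chain over a fixed vocabulary therefore collapses to polylogarithmically many rounds, while a chain over a large vocabulary can evaluate any circuit with cubic overhead.

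## 1 Introduction

Large language models adapt to a task from demonstrations in their prompt, an ability known as in-context learning (ICL). They solve harder tasks when they first write a chain of thought [Wei+22]. The standard explanation is that generated tokens supply the serial computation that one forward pass lacks: with $T$ tokens, a Transformer can simulate roughly $T$ steps of a machine or gates of a circuit [MS24, LLZM24, BE26]. These constructions use heads that single out one earlier token. They do not say how much serial computation remains when attention is less sharp and tokens are sampled. Appendix A reviews further related work.

Li, Liu and Li [LLL25] interpret ICL as knowledge distillation (KD). In their account, a softmax layer distills the prompt into a reference model, and later tokens update that model. The learning rate is inversely proportional to the softmax normalizer. They suggest that CoT is the same process applied to the model's own output, and leave its study to future work.

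This suggestion raises a quantitative question. If each token makes only a small update, a student distilled from the current context should be able to continue the chain for a while without the teacher. How often must it be distilled again? We show that the answer is the serial depth of the chain, meaning the number of parallel rounds of forward passes needed to generate it.

We make two contributions. Let $V$ be the vocabulary size, and let $\log\kappa$ bound the range of attention scores on generated tokens. Attention to the prompt is exempt from this bound. For constant depth and head count and polylogarithmic norms, we first prove

$$
\text{serial depth}=\widetilde\Theta\big(\kappa^{2/3}T^{1/3}\big)\qquad\text{if } T^{1/3}\log^4T\le V\le T^{O(1)},\quad 1\le\kappa\le T. \tag{1}
$$

Second, for fixed $\varepsilon>0$ we prove

$$
\text{serial depth}=\kappa\,(\log T)^{V\pm O(1)}\qquad\text{if } V\ge 11\text{ is fixed},\quad 1\le\kappa\le T^{1-\varepsilon}, \tag{2}
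$$

where the $O(1)$ in the exponent does not depend on $V$. Neither upper bound assumes a decoding margin, a mixing condition or a particular positional encoding. To our knowledge, these are the first tight bounds on the parallel cost of sampling from a Transformer in terms of its attention sharpness and vocabulary size.

## 2 Preliminary

### 2.1 Chain of Thought: Definitions and Setup

**The model.** Let $\Sigma$ be a vocabulary of size $V\ge2$. A nonempty prompt occupies the positions $i\le0$, and the chain occupies positions $1,\dots,T$. The initial state $h_i^0=E(x_i,i)$ is any function of the token and its position.

There are $L$ layers with $H$ heads each. A head in layer $\ell$ computes $q_i,k_i,v_i$ from $h_i^{\ell-1}$, by maps that may depend on $i$. It outputs

$$
a_i=\sum_{j\le i}\alpha_{ij}v_j,\qquad \alpha_{ij}=\frac{e^{\langle q_i,k_j\rangle}}{\sum_{j'\le i}e^{\langle q_i,k_{j'}\rangle}}.
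$$

The layer then sets $h_i^\ell=F^\ell(h_i^{\ell-1},a_i^{(1)},\dots,a_i^{(H)})$, where $F^\ell$ contains the residual connection, normalization and MLP. The next token is drawn from $p(b\mid x_{\le i})\propto\exp\langle u_b,h_i^L\rangle$. The temperature is absorbed into $u_b$.

The model has *scale* $R\ge1$ and *sharpness* $\kappa\ge1$ if the following hold for all continuations of the prompt by at most $T$ tokens.

- **(A1)** Every $h_i^\ell,q_i,k_i,v_i,u_b$ has Euclidean norm at most $R$. The query, key and value maps and every $F^\ell$ are $R$-Lipschitz on the arguments that occur.
- **(A2)** For each head and each $i\ge1$, the scores $\langle q_i,k_j\rangle$ with $1\le j\le i$ differ by at most $\log\kappa$.

In (1) and (2), $L$ and $H$ are constants and $R=(\log T)^c$ for any fixed $c\ge2$. This scale allows next-token distributions that are deterministic up to an inverse polynomial error. Logarithms are natural unless a base is given, and $\widetilde\Theta$ hides powers of $\log T$.

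**Serial depth.** A *sampler* knows $T,V,L,H,R,\kappa$ and accesses the model by evaluating $p(\cdot\mid x)$ on continuations $x$ of the prompt. A *round* is a batch of at most $(TV)^5$ evaluations, chosen using the results of earlier rounds. Any larger polynomial gives the same theorems.

A sampler is *exact* if its output has the law of the autoregressive chain. Its *cost* is its expected number of rounds on the worst model and prompt. The *serial depth* of a class of models is the least cost of an exact sampler.

We work in real arithmetic. Between rounds, our samplers use only operations of polylogarithmic parallel depth. Our lower bounds allow unlimited computation between rounds.

### 2.2 Connection Between Attention and Learning Rate

The following estimate bounds the update that one generated token can make. Bounds of this kind are standard [Hah20, LIPO23, Xia26], and we prove the form that we need. Write $d_{\mathrm H}$ for Hamming distance and put

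$$
G=4R^2(12HR^4)^L\,\kappa .
$$

**Lemma 2.1 (Learning Rate of One Token).** *Let $1\le s<t\le T$ and $t-s\le s/\kappa$. If $x$ and $x'$ agree at all positions up to $s$ and at position $t$, then for every $b$,*

$$
\big|\log p(b\mid x_{\le t})-\log p(b\mid x'_{\le t})\big|\le \frac Gs\,d_{\mathrm H}(x_{\le t},x'_{\le t}).
$$

*Proof. Step 1: One head.* Let $\Delta_i^\ell$ be the distance between the two values of $h_i^\ell$. It vanishes for $i\le s$. Put $\bar\Delta^\ell=(\kappa/s)\sum_{s<j\le t}\Delta_j^\ell$.

Fix a head in layer $\ell+1$ and a position $i>s$. The scores $\xi_{ij}=\langle q_i,k_j\rangle$ of the two runs differ by at most $R^2(\Delta_i^\ell+\Delta_j^\ell)$, and the values differ by at most $R\Delta_j^\ell$. Interpolate scores and values linearly. This preserves (A2), so $\alpha_{ij}\le\kappa/i\le\kappa/s$ for $j>s$ throughout. Since

$$
\dot a_i=\sum_j\alpha_{ij}\big(\dot v_j+\dot\xi_{ij}(v_j-a_i)\big),
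$$

the two head outputs differ by at most $3R^3(\Delta_i^\ell+\bar\Delta^\ell)$.

*Step 2: All layers.* With $A=4HR^4$, we get $\Delta_i^{\ell+1}\le A(\Delta_i^\ell+\bar\Delta^\ell)$. Summing over at most $s/\kappa$ positions gives $\bar\Delta^{\ell+1}\le2A\bar\Delta^\ell$. Hence $\Delta_t^\ell+\bar\Delta^\ell$ grows by a factor of at most $3A$ per layer.

Initially $\Delta_t^0=0$ and $\bar\Delta^0\le2R\kappa d_{\mathrm H}/s$. The log-probabilities differ by at most $2R\Delta_t^L$, which gives the claim. ∎

## 3 Chain of Thought and Knowledge Distillation

In this section we define the student, use it to generate the chain, and show that no other sampler is substantially faster.

### 3.1 Distilling the Context

Suppose that $x_{\le s}$ has been generated, and consider the next block of $m$ tokens. For $y\in\Sigma^m$, put $y_0=x_s$ and

$$
P_1^y(b\mid a)=p(b\mid x_{\le s}),\qquad P_i^y(b\mid a)=p(b\mid x_{\le s}\,y_1\cdots y_{i-2}\,a)\quad(i\ge2).
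$$

The *teacher* is the true law of the block, $P(y)=\prod_iP_i^y(y_i\mid y_{i-1})$.

Fix any token $\bot$ and let $Q_i=P_i^{\bot\cdots\bot}$. The *student* is the Markov chain $Q(y)=\prod_iQ_i(y_i\mid y_{i-1})$. Like the initial reference model of [LLL25], it contains the distilled context and ignores later updates.

Its transition tables are computed in one round. Sampling from it needs no further forward pass: draw a successor for every pair $(i,a)$ and compose the resulting maps by parallel prefix.

Let $\eta=G/s$. If $\eta m\le1$, Lemma 2.1 gives

$$
\big|\log P_i^y(b\mid a)-\log P_i^{y'}(b\mid a)\big|\le\eta\,\#\{j\le i-2:y_j\ne y'_j\}\le\eta m. \tag{3}
$$

This is the only property of Transformers that our upper bounds use.

### 3.2 Generation as Repeated Distillation

**Theorem 3.1 (Cube-Root Upper Bound).** *For every vocabulary size, there is an exact sampler of cost $O(G^{2/3}T^{1/3})$.*

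The sampler is a many-proposal version of speculative rejection sampling [Ana+25], with the student as the proposal.

*Proof.* Generate the first $\min\{T,\lceil G\rceil\}$ tokens one at a time. Afterwards $\eta\le1$. Use blocks of length $m=\lfloor\eta^{-2/3}\rfloor$, shortening the last block if necessary. Then $\eta m\le1$ and $\eta^2m^3\le1$.

*Step 1: The student is accurate over a block.* By (3),

$$
\sum_b\frac{P_i^y(b\mid a)^2}{Q_i(b\mid a)}\le1+(e^{\eta m}-1)^2\le1+3\eta^2m^2.
$$

Let $w=P/Q$. Summing out the tokens from last to first gives $\mathbb E_Qw^2\le e^3<25$.

*Step 2: Propose.* Draw $J=T^2$ independent blocks from $Q$ and compute their weights $w_1,\dots,w_J$ in one round. Let $W=\sum_jw_j$. Output block $j$ with probability $w_j/\max\{J,W\}$, and otherwise declare failure.

Let $W'$ be the total weight of $J-1$ independent proposals. By symmetry, this step outputs $y$ with probability $P(y)g(y)$, where

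$$
g(y)=\mathbb E\,\frac{J}{\max\{J,\,w(y)+W'\}}\le1.
$$

By Step 1, the failure probability is $\beta=\mathbb E(1-W/J)_+\le5/\sqrt J=5/T$.

*Step 3: Correct a failure.* A *trial* draws $y\sim P$ token by token and draws a fresh $W'$. It accepts $y$ with probability $1-J/\max\{J,w(y)+W'\}$. A trial accepts with probability $\beta$, and an accepted block has law $P(1-g)/\beta$. After a failure, output the first accepted trial. The overall output law is $Pg+P(1-g)=P$.

Run the trials in parallel batches of $J$. A batch takes $m+1$ rounds, and the expected number of batches after a failure is at most $1+1/(\beta J)$. The expected number of rounds for the block is thus at most $2+(m+1)(\beta+1/J)\le14$.

*Step 4: Count blocks.* Apart from the last one, blocks starting in $[2^j,2^{j+1})$ have length at least $\frac12(2^j/G)^{2/3}$. There are $O(1+G^{2/3}2^{j/3})$ of them. Sum over $2^j\le T$, and note that $\min\{T,\lceil G\rceil\}\le2G^{2/3}T^{1/3}$. ∎

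### 3.3 Lower Bound for the CoT-KD Procedure

Call a family of models *$n$-hard* if two conditions hold as $T\to\infty$. First, every sampler that uses fewer than $n$ rounds is, for some member, at total variation distance $1-o(1)$ from the chain. Second, every exact sampler has cost at least $(1-o(1))n$.

**Theorem 3.2 (Cube-Root Lower Bound).** *Let $1\le\kappa\le T$ and $T^{1/3}\log^4T\le V\le T^{O(1)}$. There is an $\Omega(\kappa^{2/3}T^{1/3}/\log^7T)$-hard family of one-layer, one-head Transformers with vocabulary size $V$, scale $O(\log T)$ and sharpness $\kappa$.*

This serial depth can be spent on any computation.

**Theorem 3.3 (Circuit Simulation).** *There is a constant $c>0$ such that the following holds for $1\le\kappa\le T$. Take a Boolean circuit with at most $T$ inputs and at most $c\kappa^{2/3}T^{1/3}/\log T$ gates of fan-in two. Some one-layer, one-head Transformer, given any input as its prompt, emits the circuit's value as token $T$ with probability $1-O(1/T)$. It has scale $O(\log T)$, sharpness $\kappa$ and vocabulary size $O(T^{1/3}\log T)$.*

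*Sketch of proof.* The model stores a bit by writing it $m$ times. Attention later recovers a signal of size about $\gamma=\kappa m/T$, which is too weak to determine a token. The model therefore samples about $\gamma^{-2}$ coins with this bias and keeps their running sum in the current token. Writing and reading cost the same when $m\approx(T/\kappa)^{2/3}$. Appendix B gives the complete proofs.

**Discussion.** Theorems 3.1 and 3.2 prove (1). Attention scores of range $\beta\log T$, with $0\le\beta\le1$, give serial depth $\widetilde\Theta(T^{(1+2\beta)/3})$. Even with exactly uniform attention over its own tokens, a model can evaluate a circuit of size $S$ in $O(S^3\log S)$ tokens.

Uncertain tokens are essential to this. Suppose that decoding is greedy and the top logit always wins by at least $g\in(0,1]$. By (3), teacher and student make the same choices whenever $\eta m\le g/3$. Then $O((G/g)\log T)$ rounds suffice for every vocabulary.

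## 4 The Impact of Vocabulary Size from the Perspective of CoT-KD

The construction above keeps a large counter in one token. We now show that with few tokens, almost all of the serial depth disappears. The blocks must become so long that $P$ and $Q$ can be nearly singular, so rejection sampling no longer works. Instead we repeatedly distill from a draft of the block and resample with the same randomness.

The difficulty is that the student need not mix, so one corrected token could change the rest of the draft. Two lemmas show that this is rare.

A *switching program* with $m$ layers assigns two targets $b^0_{i,a},b^1_{i,a}\in\Sigma$ to each $(i,a)\in[m]\times\Sigma$. A bit vector $c=(c_{i,a})$ selects the map $a\mapsto b_{i,a}^{c_{i,a}}$ in layer $i$. Thus each state has its own bit. Let $\Phi^c_{u,v}$ be the composition of the maps in layers $u+1,\dots,v$.

A bit is *pivotal* for $(u,v]$ at $c$ if flipping it changes the map $\Phi^c_{u,v}$. Let $S(c)$ be the largest number of pivotal bits of any interval. For an integer $K\ge4$, put

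$$
\sigma=(3K)^{V-1},\qquad \delta=2m^3V2^{-K},\qquad\theta=\frac1{40K\sigma}.
$$

**Lemma 4.1 (Few Pivotal Bits).** *For every switching program and uniformly random $c$, we have $\Pr[S(c)>\sigma]\le\delta$.*

The proof is in Appendix C. Next, let $Z$ contain each bit independently with probability $\theta$, independently of $c$. A *completion* is any bit vector that agrees with $c$ outside $Z$.

**Lemma 4.2 (Robustness to All Completions).** *Let $\mathcal A$ be a set of bit vectors in which membership is determined by one map $\Phi_{u,v}$. Then*

$$
\Pr[\text{some completion lies in }\mathcal A]\le e\,\big(\Pr[c\in\mathcal A]+4\delta\big).
$$

The proof is in Appendix D.

**Theorem 4.1 (Small-Vocabulary Upper Bound).** *There is an exact sampler of cost at most $G\,(C\log(TV))^{V+2}$, where $C$ is an absolute constant.*

*Proof.* Take $K=\lceil\log_2(36T^4V^2)\rceil$, so that $18mV\delta\le1$ for all $m\le T$. Generate tokens one at a time until $s\ge4G/\theta$. Then use blocks of length $m=\lfloor\theta/(4\eta)\rfloor$. Each full block multiplies $s$ by at least $1+\theta/(8G)$, so there are $O((G/\theta)\log T)$ blocks. It suffices to sample each in $O(\log T)$ expected rounds.

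*Step 1: Shared randomness.* For every $(i,a)$, independently draw $b^0_{i,a},b^1_{i,a}\sim Q_i(\cdot\mid a)$ and a uniform $U_{i,a}\in[0,1]$. Let $\mathcal F_i$ be generated by the variables in layers $1,\dots,i$. For a draft $y\in\Sigma^m$, define

$$
r^y_{i,a}(b)=\frac{P_i^y(b\mid a)}{Q_i(b\mid a)},\qquad
\tau^y_{i,a}=\frac{1+r^y_{i,a}(b^1_{i,a})-r^y_{i,a}(b^0_{i,a})}2,\qquad
c^y_{i,a}=\mathbf 1\{U_{i,a}<\tau^y_{i,a}\}.
$$

By (3), $|\tau^y_{i,a}-\frac12|\le\sinh(\eta m)\le\theta/2$. Set

$$
c_{i,a}=\mathbf 1\{U_{i,a}<\tfrac12\},\qquad Z=\{(i,a):|U_{i,a}-\tfrac12|\le\theta/2\}.
$$

Then $(c,Z)$ has the law in Lemma 4.2, and every $c^y$ is a completion. We apply both lemmas conditionally on the targets and then average.

*Step 2: The fixed point is an exact sample.* Define the next draft by $\Gamma(y)_i=\Phi^{c^y}_{0,i}(x_s)$. Computing it takes one round. The entry $\Gamma(y)_i$ depends on $y$ only through $y_{\le i-2}$. So $\Gamma$ has a unique fixed point $y^*$, and $y_i^*$ is $\mathcal F_i$-measurable.

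For fixed $y$, the ratio $r^y_{i,a}$ has mean one under $Q_i(\cdot\mid a)$. Each of the two targets is therefore selected and equal to $b$ with probability $\frac12Q_i(b\mid a)r^y_{i,a}(b)$. Hence the selected target has law $P_i^y(\cdot\mid a)$. Applying this conditionally on $\mathcal F_{i-1}$ shows that $y^*\sim P$.

Start from $y^0=\bot\cdots\bot$ and iterate $y^{n+1}=\Gamma(y^n)$ until the draft stops changing. Each $y_i^n$ is $\mathcal F_i$-measurable. Let $d_n=\mathbb E\,d_{\mathrm H}(y^n,y^{n-1})$. We will show that $d_{n+1}\le d_n/2$. This gives $\Pr[y^n\ne y^{n-1}]\le m2^{1-n}$ and proves the theorem.

*Step 3: A disagreement needs a surviving split.* Write $X=y^{n+1}$ and $X'=y^n$, and fix $t\le m$. Suppose that $X_t\ne X'_t$. Let $i\le t$ be the largest index with $X_{i-1}=X'_{i-1}$, and call this common state $a$. Two events then occur.

1. The bits $c^{y^n}_{i,a}$ and $c^{y^{n-1}}_{i,a}$ differ.
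2. Some completion $c'$ has $\Phi^{c'}_{i,t}(b^0_{i,a})\ne\Phi^{c'}_{i,t}(b^1_{i,a})$.

For the second, note that the walks are apart from time $i$ to time $t$. They consult different bits in each layer $i+1,\dots,t$, so one completion reproduces both.

Let $D_i=\#\{j\le i-2:y_j^n\ne y_j^{n-1}\}$. Condition on $\mathcal F_{i-1}$ and the targets of layer $i$. By (3), the first event has probability at most $e^{\eta m}\eta D_i\le2\eta D_i$. The second depends only on later layers, so it is conditionally independent of the first. Define the deterministic numbers

$$
f_i(a)=\Pr\big[\Phi^c_{i,t}(b^0_{i,a})\ne\Phi^c_{i,t}(b^1_{i,a})\big].
$$

Lemma 4.2 now gives

$$
\begin{aligned}
\Pr[X_t\ne X'_t]&\le2e\eta\sum_{i\le t}\mathbb E\big[D_i\,(f_i(X_{i-1})+4\delta)\big]\\
&=2e\eta\sum_j\mathbb E\Big[\mathbf 1\{y_j^n\ne y_j^{n-1}\}\sum_{i=j+2}^t(f_i(X_{i-1})+4\delta)\Big].
\end{aligned} \tag{4}
$$

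*Step 4: Few splits survive.* Condition on $\mathcal F_j$. This fixes the indicator in (4) and the state $X_j=a_0$. Put $\pi_i(a)=\Pr[\Phi^c_{j,i-1}(a_0)=a]$. Since $X$ follows a completion, Lemma 4.2 gives

$$
\Pr[X_{i-1}=a\mid\mathcal F_j]\le e(\pi_i(a)+4\delta).
$$

By independence of the layers, $\pi_i(a)f_i(a)$ is the probability that flipping $c_{i,a}$ changes $\Phi^c_{j,t}(a_0)$. Lemma 4.1 therefore yields

$$
\sum_{i,a}\pi_i(a)f_i(a)\le\mathbb ES(c)\le\sigma+mV\delta.
$$

The inner sum in (4) thus has conditional expectation at most $e\sigma+18mV\delta\le3\sigma$. Summing (4) over $t$, we obtain

$$
d_{n+1}\le17\sigma\eta m\,d_n\le\frac{17}{160K}\,d_n\le\frac{d_n}2.\qquad∎
$$

**Theorem 4.2 (Small-Vocabulary Lower Bound).** *Fix $V\ge11$ and $\varepsilon\in(0,1)$, and let $1\le\kappa\le T^{1-\varepsilon}$. There is an $\Omega(\kappa(\log T)^{V-10})$-hard family of one-layer, one-head Transformers with vocabulary size $V$, scale $O(\log T)$ and sharpness $\kappa$.*

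*Sketch of proof.* Replace the counter in Theorem 3.2 by a tree of NOR gates. Each level of the tree needs one more token and amplifies the signal by a factor of order $\log T$. Appendix E gives the complete proof.

**Discussion.** Theorems 4.1 and 4.2 prove (2). Up to an additive constant in the exponent, each token in the vocabulary is worth one factor of $\log T$.

With a fixed vocabulary, scores of range $\beta\log T$, with $0\le\beta<1$, give serial depth $\widetilde\Theta(T^\beta)$. If the range is $O(\log\log T)$, the whole chain can be sampled in polylogarithmic expected parallel time, provided that one forward pass takes polylogarithmic parallel time. At polylogarithmic scale, logarithmically growing attention scores are therefore necessary for a fixed vocabulary to carry polynomial serial depth.

## 5 Discussion and Future Work

We treated chain of thought as distillation from a model's own output and found how often the distillation must be repeated. Chain length, attention sharpness and vocabulary size together determine the available serial computation. The student can still run a finite automaton along the chain, so our bounds do not make CoT useless under diffuse attention. They measure the part of its computation that cannot be parallelized.

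The results have three limitations. First, $G$ is exponential in the number of layers, and trained models can have very large score ranges [Xia26]. The upper bounds therefore say what sharpness is needed for, and do not predict speedups for those models. Second, the hard models use tailored position-dependent embeddings, as in [LLZM24]. Third, Theorems 3.2 and 4.2 concern samplers that access the model through its outputs. For samplers that read the weights, Theorem 3.3 gives only a reduction from circuit evaluation.

The range of vocabulary sizes between (1) and (2) remains open. The coin-problem threshold of [BGZ21] suggests serial depth near $T^{1/4}$ for polylogarithmic $V$ and $\kappa=1$, but we have not proved this. It would also be useful to replace the worst-case $\kappa$ by a quantity measured along typical chains.

## A Related Works

**Expressivity of chain of thought.** Efficient simulations use hard attention [MS24] or softmax scores large enough to imitate it [LLZM24, BE26]. Jiang et al. [JHZL25] obtain Turing completeness for softmax models through counting, with exponential slowdown. Lower bounds and hierarchies for chain length are known for hard and saturated attention [AHRH25, LPV26]. Brown-Cohen et al. [BLS26] bound the serial depth available between tokens. We measure the depth of the entire sampled chain.

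**Long contexts.** Xiang [Xia26] quantifies how bounded scores dilute a prompt's influence. Xu and Fang [XF26] describe a Markov limit of long generation. Blumer et al. [Blu+26] derive a differential equation for token frequencies in a simplified Transformer. These works anticipate the view of generation as a slowly changing Markov chain. Our bounds are finite-horizon and cover students that do not mix.

**Parallel sampling.** Drafting and verifying tokens is the basis of speculative decoding [LKM23]. Provable speedups are known for any-order models and diffusions [AGR24, HDSA25, Ana+25], reaching $\widetilde O(\sqrt T)$ rounds for $T$ coordinates. For general left-to-right models, no such speedup is possible [AGR24]. Sequence-level acceptance and batched correction in Theorem 3.1 come from [Ana+25]. Fixed-point iteration with shared randomness appears in [SMLE21], and in [LY22] under an influence condition. Here the preceding token may have arbitrary influence, which is why Lemmas 4.1 and 4.2 are needed.

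**Finite memory and the coin problem.** Detecting a small bias with few states goes back to [HC70]. The dependence $(\log T)^{\Theta(V)}$ for branching programs is due to Brody and Verbin [BV10], and the sharp exponent to Steinberger [Ste13]. Lemma 4.1 adapts their collision and width-reduction method to pivotal bits of programs with one bit per state. Cohen, Ganor and Raz [CGR14] treat adaptively biased coins. Lemma 4.2 gives a multiplicative bound in which the altered bits may also depend on the future. Appendix E uses the classical amplification by constant-depth formulas [Ama09].

## B Complete Proof of Theorems 3.2 and 3.3

*Step 1: Schedule.* Let $\nu=\lceil\log^2T\rceil$. Let $z_0\in\{\pm1\}^\nu$ be the all-ones word. The family is indexed by secret words $z_1,\dots,z_n\in\{\pm1\}^\nu$. The prompt is one token. Two tokens $\oplus,\ominus$ represent written bits.

The chain follows a fixed public schedule. It first writes each bit of $z_0$ in $m$ *write positions*. Then it processes the cells $(r,j)$, for $1\le r\le n$ and $1\le j\le\nu$, in lexicographic order. For each cell, it runs a *reader* that ends in $\oplus$ or $\ominus$, and repeats that token in the $m$ write positions of the cell. Unused positions at the end repeat the last token.

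Each token $b$ has a fixed sign $\operatorname{sgn}(b)\in\{-1,0,1\}$. For every token and position, the schedule specifies either one allowed successor or two with signs $+1$ and $-1$. We call the second case a *coin*.

*Step 2: Transformer.* Write $e_r$, $e_{r,j}$ and $e_b$ for standard basis vectors. The embedding $E(a,t)$ concatenates the following fields, which are zero when not specified.

- The indicator vector $\iota\in\{0,1\}^\Sigma$ of the allowed successors.
- If $t$ is a write position of $(r,j)$ and $a\in\{\oplus,\ominus\}$, the key $e_r$ and the corresponding value $\pm e_{r,j}$.
- If $t$ belongs to the reader of $(r,j)$, the query $(\log\kappa)e_{r-1}$ and the address $\rho=e_{r,j}$.

The head reads its query, key and value by coordinate projection. All scores lie in $\{0,\log\kappa\}$, so (A2) holds. Call its output $y$, and define

$$
g_r=\Big(\min_j z_{r,j}\,y_{r,j}\Big)_+,\qquad \zeta=\sum_{r\ge1,\,j}z_{r,j}\,(g_{r-1}+\rho_{r,j}-1)_+ .
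$$

A ReLU network computes $\zeta$ exactly. Since $\|y\|\le1$, we have $\zeta=z_{r,j}g_{r-1}$ when $\rho=e_{r,j}$, and $\zeta=0$ when $\rho=0$. For a fixed address, $\zeta$ is $1$-Lipschitz in $y$. Distinct addresses are at distance at least $1$, and $|\zeta|\le1$. So $\zeta$ is $2$-Lipschitz on the arguments that occur.

Fix an offset $o$ with $|o|\le\log T$. Let the layer output $(\iota,o+\zeta)$, and put

$$
u_b=\big(Be_b,\ \tfrac12\operatorname{sgn}(b)\big),\qquad B=\log V+4\log T.
$$

The scale is $O(\log T)$. At each step, a forbidden token has total probability at most $Ve^{|o|+1-B}\le3T^{-3}$. Up to total variation $3T^{-2}$, the chain therefore follows the schedule, and each coin has log-odds $o+\zeta$.

Suppose that all earlier writes are correct. During the reader of $(r,j)$, the head gives unnormalized weight $\kappa$ to the $\nu m$ tokens of word $r-1$ and weight $1$ to all others. The coin at position $t$ then has log-odds $o+z_{r,j}\gamma_t$, where $\gamma_t$ is deterministic and

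$$
1\ge\gamma_t\ge\gamma:=\frac{\kappa m}{2T+\kappa\nu m}. \tag{5}
$$

*Step 3: Hardness.* Suppose that the schedule fits in $T$ positions, and that under (5) each reader returns $z_{r,j}$ with error at most $2T^{-2}$. Then the chain writes $z_n$ with probability $1-O(1/T)$. We show that the family is $n$-hard by the usual round-by-round argument.

Choose the secrets independently and uniformly. For any evaluated string, $y$ and $\rho$ are determined by the string alone. If $\rho=e_{r,j}$, the answer depends on the secrets only through $z_{r-1}$ and $z_r$. Moreover, $\zeta=0$ unless the sign pattern of $y_{r-1,\cdot}$ equals $z_{r-1}$.

Consider a modified experiment in which, in round $i$, every evaluation with $r>i$ is answered as if $\zeta=0$. By induction, the strings evaluated in round $i$ are independent of $z_i,\dots,z_n$. Each is therefore answered incorrectly with probability at most $2^{-\nu}$. The first $n-1$ rounds contain $T^{O(1)}$ evaluations, so the two experiments agree on these rounds with probability $1-o(1)$.

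In the modified experiment, an output produced within $n-1$ rounds is independent of $z_n$. Thus, in the real one, the probability of stopping by then with $z_n$ correctly written is $o(1)$. Comparing with the true chain, and averaging over the secrets, gives both conditions of $n$-hardness.

*Step 4: A counting reader.* Put $o=0$, $W=\lceil2\gamma^{-1}\log T\rceil$ and $n_0=\lceil100\gamma^{-2}\log T\rceil$. The reader adds up $n_0$ coins with values $\pm1$, freezing the sum when it reaches $\pm W$. It returns the sign of the sum. A token records the sum and the last coin, so $O(W)$ tokens suffice.

By symmetry, assume that $z_{r,j}=1$. Let $Y_l$ be the sum of the first $l$ coins without freezing. The process $e^{-\gamma Y_l}$ is a supermartingale, so $Y_l$ ever reaches $-W$ with probability at most $e^{-\gamma W}\le T^{-2}$.

Each coin has mean at least $\tanh(\gamma/2)\ge2\gamma/5$, and $n_0\gamma/5\ge W$. Hoeffding's inequality gives

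$$
\Pr[Y_{n_0}<W]\le e^{-n_0\gamma^2/50}\le T^{-2}.
$$

So the reader errs with probability at most $2T^{-2}$.

Take $m=\lceil(T/\kappa)^{2/3}\rceil$. Then $\kappa m\le2T$ and $\gamma\ge(\kappa/T)^{1/3}/(4\nu)$. Hence $W=O(T^{1/3}\log^3T)$, and we pad the vocabulary to size $V$ with unused tokens. One word takes $\nu(n_0+m+O(1))=O(m\log^7T)$ positions. So $n=\Omega(\kappa^{2/3}T^{1/3}/\log^7T)$ words fit. This proves Theorem 3.2.

*Step 5: Circuits.* Use one cell for each input and each gate, with $\nu=1$, no secrets and the same $m$. The prompt token for input $j$ has key $e_j$ and value $\pm e_j$, according to its bit. Set $\zeta=\langle\rho,y\rangle$, with $\rho=e_j$ when cell $j$ is read.

To read a gate, use the query $(\log\kappa)e_j$. The signal has the correct sign and magnitude at least

$$
\gamma=\frac{\kappa m}{2T+\kappa m}\in\Big[\tfrac14(\kappa/T)^{1/3},\ \tfrac12\Big].
$$

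To read an input, use the query $\log(2T)e_j$. The signal then has magnitude at least $1/2$. This query gives score zero to all generated tokens, so (A2) still holds.

Process the gates in topological order, ending with the output gate. Read the two operands as in Step 4, keeping the first in one extra bit of the token, and write the result $m$ times. A gate takes $O(m\log T)$ positions, and the vocabulary has size $O(T^{1/3}\log T)$. A union bound over the readers proves Theorem 3.3. ∎

## C Proof of Lemma 4.1

Allow the state sets $\Sigma_0,\dots,\Sigma_n$ of a program to differ between layers. We prove the following claim by induction on $w$.

> If $|\Sigma_i|\le w$ for all $i<n$, then more than $(3K)^{w-1}$ bits are pivotal for $(0,n]$ with probability at most $(w-1)n2^{1-K}$.

A union bound over at most $m^2$ intervals then proves the lemma. For $w=1$, only the bit of the last layer can be pivotal. Let $w\ge2$.

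*Step 1: Collisions.* Call a layer *active* if some state has two distinct targets. Only active layers contain pivotal bits. Call a layer *narrow* if its selected map has an image of size at most $w-1$.

An active layer $i<n$ is narrow with probability at least $1/2$. To see this, flip the bit of a state with distinct targets. The two maps differ at exactly one point, so they cannot both be bijections between sets of size $w$. These events are independent across layers.

*Step 2: Classes.* Number the active layers in order. The first $K$ contain at most $Kw$ bits. Divide the rest into $K$ classes by their number modulo $K$. Except with probability $n2^{1-K}$, each of these layers has a narrow layer among the $K-1$ active layers just before it.

*Step 3: Width reduction.* Fix a class and condition on all bits outside it. Suppose that the required narrow layers exist for this class, which depends only on the conditioned bits.

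The layers before the first class layer compose to a fixed map, and so do the layers between consecutive class layers. Each of these maps has an image of size at most $w-1$. Form a new program with these images as state sets, followed by $\Sigma_n$. A state keeps its own bit. Its two targets are the old targets passed through the following fixed layers.

The original composite map equals the first fixed map followed by the new program. That fixed map is onto the new program's first state set. Hence the pivotal bits in the class are exactly the pivotal bits of the new program.

If the class has $n'$ layers, the induction hypothesis bounds their number by $(3K)^{w-2}$, except with probability $(w-2)n'2^{1-K}$. The values of $n'$ sum to at most $n$. So, except with probability $(w-1)n2^{1-K}$, the total is at most

$$
Kw+K(3K)^{w-2}\le(3K)^{w-1}.\qquad∎
$$

## D Proof of Lemma 4.2

Throughout, "nearest" refers to Hamming distance from $c$. We use that $V\le\sigma$.

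*Step 1: A counting bound.* Let $\mathcal E$ be a set of bit vectors. For $c'\in\mathcal E$, let $\partial(c')$ be the set of bits whose individual flip takes $c'$ out of $\mathcal E$. Call $c'$ *tame* if $|\partial(c')|\le1/\theta$.

If $c'$ is a nearest completion in $\mathcal E$, the set $I$ on which it differs from $c$ lies in $Z\cap\partial(c')$. For fixed $c'$ and $I$, the probability that $c$ differs from $c'$ exactly on $I$ and that $I\subseteq Z$ is $2^{-mV}\theta^{|I|}$. Summing over $c'$ and $I\subseteq\partial(c')$, with only $I=\emptyset$ for points that are not tame, gives

$$
\Pr[c\in\mathcal E\text{, or a nearest completion in }\mathcal E\text{ is tame}]\le(1+\theta)^{1/\theta}\Pr[c\in\mathcal E]\le e\Pr[c\in\mathcal E]. \tag{6}
$$

*Step 2: The effect of one flip.* Suppose that $c'$ and $c''$ differ in one bit, in layer $i$. A bit pivotal for an interval containing $i$ either lies in layer $i$, or is pivotal for the part before $i$ or the part after $i$. On these parts the two vectors agree. Therefore

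$$
S(c'')\le2S(c')+V. \tag{7}
$$

*Step 3: Every completion has few pivotal bits.* Let $\mathcal B=\{c':S(c')>12\sigma\}$. We show that some completion lies in $\mathcal B$ with probability at most $4e\delta$.

Independently of everything else, *mark* each bit with probability $\mu=K/(6\sigma)$. Let $\mathcal B'$ be the set of vectors at which some interval has at least $K$ marked pivotal bits. By Lemma 4.1,

$$
\Pr[c\in\mathcal B']\le\delta+m^2\binom\sigma K\mu^K\le\delta+m^2(e/6)^K\le2\delta. \tag{8}
$$

Suppose that some completion lies in $\mathcal B$, and choose a nearest one, $c'$, without looking at the marks. A $\operatorname{Bin}(12\sigma,\mu)$ variable has mean $2K$. By Chebyshev's inequality, it is below $K$ with probability at most $2/K\le1/2$. So $c'\in\mathcal B'$ with conditional probability at least $1/2$.

In that case, let $c''$ be a nearest completion in $\mathcal B'$. We claim that $c''=c$ or that $c''$ is tame for $\mathcal B'$. If $c''\ne c$, flip one of its bits back toward $c$. The result is a completion strictly nearer than $c'$, so it lies outside $\mathcal B$. By (7), $S(c'')\le25\sigma$.

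Choose an interval with $K$ marked bits that are pivotal at $c''$. Their layers contain at most $KV$ bits and cut the rest of the interval into at most $K+1$ pieces. Now flip any bit that lies outside these layers and is pivotal for none of the pieces. The maps of the pieces do not change, so all $K$ bits remain pivotal. Thus

$$
|\partial(c'')|\le KV+25(K+1)\sigma\le40K\sigma=1/\theta,
$$

which proves the claim. Apply (6) to $\mathcal B'$ conditionally on the marks, and then use (8). This gives

$$
\tfrac12\Pr[\text{some completion lies in }\mathcal B]\le2e\delta.
$$

*Step 4: Conclusion.* Suppose that no completion lies in $\mathcal B$. A flip can take a vector out of $\mathcal A$ only if the bit is pivotal for $(u,v]$. Every completion in $\mathcal A$ is then tame for $\mathcal A$, since $12\sigma\le1/\theta$. Combining (6) with Step 3 gives the bound $e\Pr[c\in\mathcal A]+4e\delta$. ∎

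## E Complete Proof of Theorem 4.2

We use Steps 1–3 of Appendix B with a different reader. Take $T$ sufficiently large, and put $D=V-5$ and $M=\lfloor T^{\varepsilon/(2V)}\rfloor$.

Let $p_*\in(0,1)$ solve $p_*=(1-p_*)^M$. Comparing the two sides at $1/(2M)$ and at $M^{-1/2}$ shows that $p_*$ lies between these values. Thus $\lambda=\log(1/p_*)$ satisfies $\frac12\log M\le\lambda\le\log(2M)$. Use the offset $o=\log(p_*/(1-p_*))$, for which $|o|\le\log T$.

*Step 1: A reader with $V$ tokens.* The reader evaluates, from left to right, a complete tree of NOR gates with depth $D$ and fan-in $M$. Its leaves are coins, with sign $+1$ meaning true.

Before each leaf, it stores the height of the highest ancestor that already has a completed true child, or the symbol "none". Such an ancestor is false whatever its remaining leaves are. So the reader needs to toss a coin only in state "none".

Each leaf takes two positions. In the first, the reader emits a coin if its state is "none" and repeats its state otherwise. In the second, it emits the new state, which is determined by the preceding token and the position. After the last leaf it emits $\oplus$ or $\ominus$ according to the root. This uses $D+1$ states, two coin tokens and two write tokens, which is $V$ in total.

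*Step 2: Amplification.* The root is increasing in all leaves or decreasing in all leaves. So replacing every $\gamma_t$ in (5) by $\gamma$ can only increase the error.

Write the probability that a node is true as $p_*e^u$. At a leaf, $u$ has the sign of $z_{r,j}$ and $|u|\ge\gamma/2$. This holds because the logarithm of a probability below $1/2$ has derivative at least $1/2$ in its log-odds.

Let $\psi(p)=-\log(1-p)$. One level maps $u$ to $u'=\lambda-M\psi(p_*e^u)$. Since $\psi$ is convex, $\psi(0)=0$ and $M\psi(p_*)=\lambda$, we have

$$
u'\le-\lambda(e^u-1)\quad(u\ge0),\qquad u'\ge\lambda(1-e^u)\quad(u\le0).
$$

So the sign alternates, and $|u'|\ge(\lambda/2)\min\{|u|,1\}$.

Assume that $\gamma\ge2(\lambda/2)^{-(D-3)}$. Then $|u|\ge1$ at height $D-3$, and $|u|\ge\lambda/2$ at all greater heights. Hence $u\ge\lambda/2$ at exactly one of the heights $D-2$ and $D-1$. A node one level above that height is true with probability at most

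$$
\exp(-\lambda e^{\lambda/2})\le\exp(-M^{1/4}).
$$

If that height is $D-1$, the root is false except with this probability. If it is $D-2$, the root is true except with probability $M\exp(-M^{1/4})\le T^{-2}$. The two cases correspond to the two values of $z_{r,j}$, in an order fixed by the parity of $D$. So the reader errs with probability at most $T^{-2}$.

*Step 3: Parameters.* Take

$$
m=\Big\lceil\frac{6T}{\kappa(\lambda/2)^{V-8}}\Big\rceil .
$$

Since $V\ge11$, $\lambda=\Theta(\log T)$ and $\kappa\le T^{1-\varepsilon}$, we have $\kappa\nu m\le T$. By (5),

$$
\gamma\ge\frac{\kappa m}{3T}\ge2(\lambda/2)^{-(D-3)},
$$

as Step 2 requires. A reader takes $2M^D+O(1)\le3T^{\varepsilon/2}\le m$ positions, so a word takes at most $2\nu m$. Therefore

$$
n=\Omega\Big(\frac{T}{\nu m}\Big)=\Omega\big(\kappa(\log T)^{V-10}\big)
$$

words fit in the chain. By Step 3 of Appendix B, the family is $n$-hard. ∎
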